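# An information criterion attaining the exact threshold for counting periodicities in functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the periodic components of a functional time series can be if their number is still to be estimated consistently. A BIC-type criterion is applied to the whole curves, after whitening with a regularized estimate of the spectral density operator. For a fixed signal and weakly dependent noise with a moment of any order above two, the selected number is strongly consistent. Now let $N$ curves contain up to $N^\gamma$ components, $0\le\gamma<1$, with frequencies on no prescribed grid. The estimator is uniformly consistent if each component has signal-to-noise ratio at least $\rho\log N$ with $\rho>2(1+\sqrt\gamma)^2$. For Gaussian noise and any smaller $\rho$ than this threshold, no estimator is uniformly consistent, even if the law of the noise is known.

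## 1 Introduction

Long records in climatology, astronomy and economics are often cut into consecutive curves and analysed as a functional time series; see Bosq (2000) and Hörmann and Kokoszka (2010) for the general theory. Such series frequently contain cycles. Hörmann, Kokoszka and Nisol (2018) test for a cycle of known period, and Cerovecki, Characiejus and Hörmann (2020) for one of unknown period.

Sagawa, Liu and Patilea (2026), hereafter SLP, estimate the number $r_0$ of cycles by an information criterion. Their Theorem 3.4 asserts consistency in probability for a fixed signal whose components share one shape $\omega$, under summability of the cumulants of all orders. The criterion is computed from the first principal component. That series has no periodic term when $\omega$ is orthogonal to the first eigenfunction (cf. their Remark 3.1). In addition, frequencies are sought on the Fourier grid, whose distance from a fixed frequency in $(0,\pi)$ is not $o(1/N)$.

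In this paper we keep their penalty $\kappa r\log N/N$ and the iterative form of their procedure, but change the fitting step. We fit sinusoids with free frequencies to the whole curves, after whitening. All our results concern this modified procedure.

For scalar series with a fixed signal, consistent criteria go back to Quinn (1989), Wang (1993) and Kavalieris and Hannan (1994). The critical penalty $\kappa=2$ reflects the size of the maximal periodogram, studied by An, Chen and Hannan (1983), Davis and Mikosch (1999) and Lin and Liu (2009). Wu and Zhou (2020) detect finitely many frequencies in nonstationary noise by repeated testing. Mendes (2026) treats BIC for general nonlinear regressions, with $o(\log N)$ candidate orders and errors having exponential moments.

For weak signals, the closest work is Li and Tang (2016). They recover the number of scalar sinusoids in Gaussian white noise when the amplitudes have a restricted dynamic range and exceed a large multiple of $\sqrt{\log N/N}$. They need a separation of order $1/N$, while we need an arbitrarily slowly diverging multiple of $1/N$. The curve $(1+\sqrt\gamma)^2$ is known as the boundary for recovering the support of a sparse Gaussian vector (Genovese et al., 2012; Butucea et al., 2018). Counting is easier than support recovery, so our lower bound needs a separate argument. We know of no earlier criterion shown to attain the exact constant for a growing number of off-grid frequencies in noise with unknown spectrum, even for scalar series.

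The paper makes three contributions.

1. Consistency holds almost surely, for every constant $\kappa>2$. This is true in the setting of SLP, and also for whole curves with only $q>2$ moments and a different shape for each component.
2. The signal may depend on $N$. It may have up to $N/(\log N)^5$ components, with amplitudes as small as order $\sqrt{\log N/N}$ and no upper bound on them.
3. One explicit tuning attains the exact Gaussian threshold for all $\gamma$ simultaneously, without knowledge of the shape or of the spectral density operator.

Section 2 presents the model and the bounds on the noise. Section 3 gives the criterion, the algorithm and the main theorem. Section 4 establishes optimality, and Section 5 concludes. The proofs are in the Appendix.

## 2 Trigonometric regression models

Let $\mathcal H$ be a real separable Hilbert space, such as $L^2([0,1])$ or a space $\mathbb R^p$ of scores. Operators are extended to its complexification, and $(x\otimes y)v=\langle v,y\rangle x$. For a random element $U$, put $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. We observe, for $t=1,\dots,N$,
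$$
Y_t=m_t+X_t,\qquad m_t=\mu+\sum_{k=1}^{r_0}s_k(t),\qquad s_k(t)=\alpha_k\cos(t\theta_k)+\beta_k\sin(t\theta_k), \tag{2.1}
$$
where $\mu,\alpha_k,\beta_k\in\mathcal H$ and $(\alpha_k,\beta_k)\ne(0,0)$. The signal $m$ may depend on $N$, but the noise process does not.

Let $L=L_N\to\infty$ be integers, growing as slowly as we please. Put $\Delta=L/N$ and $\Theta=[\Delta,\pi-\Delta]$.

**Assumption 2.1 (Identifiability).** The $\theta_k$ lie in $\Theta$ and are at least $2\Delta$ apart, and $r_0\le N/(\log N)^5$.

**Assumption 2.2 (Dependence).** The process $\{X_t\}$ is strictly stationary with mean zero, and one of the following holds.

**(A)** $\mathcal H=\mathbb R^p$, and $\sum_k\mathcal C_kz^k/k!$ converges near $z=0$, where
$$
\mathcal C_k=\max_{i_1,\dots,i_k}\sum_{t_1,\dots,t_{k-1}}\bigl|\operatorname{cum}(X_0^{(i_1)},X_{t_1}^{(i_2)},\dots,X_{t_{k-1}}^{(i_k)})\bigr|.
$$

**(B)** $X_t=\Psi(\zeta_t,\zeta_{t-1},\dots)$ with i.i.d. $\zeta_t$, and $\mathbb E\|X_0\|^q<\infty$ for some $q>2$. Put $\mathcal G_s=\sigma(\zeta_t:t\le s)$ and $\mathcal P_s=\mathbb E(\cdot|\mathcal G_s)-\mathbb E(\cdot|\mathcal G_{s-1})$. For some $\delta\in(0,1)$,
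$$
\sum_{j\ge n}\|\mathcal P_0X_j\|_2=O(n^{-\delta}),\qquad u_n:=\|X_0-\mathbb E(X_0|\zeta_0,\dots,\zeta_{-n})\|_2=O(n^{-\delta}).
$$

Define
$$
\Gamma_j=\mathbb E[X_j\otimes X_0],\qquad F_\theta=\sum_{j\in\mathbb Z}\Gamma_je^{-\mathrm ij\theta},\qquad b(h)=\sum_{j\in\mathbb Z}\min(1,|j|/h)\|\Gamma_j\|.
$$
Thus $F_\theta$ is $2\pi$ times the spectral density operator. It need not be injective.

**Remark 2.3.** Condition (A) is Assumption 2.4 of SLP. Condition (B) is a quantitative form of the projection condition of Hannan (1973). It holds for every $L^2$-$m$-approximable process with $q>2$ moments. Indeed, $u_n$ is then nonincreasing and summable, so $\sum_{j>n}\|\mathcal P_0X_j\|_2^2\le u_n^2=O(n^{-2})$. The Cauchy–Schwarz inequality on dyadic blocks gives $\delta=1/2$.

Under (B), the trace norm of $\Gamma_j$ is at most $\sum_i\|\mathcal P_0X_i\|_2\|\mathcal P_0X_{i+|j|}\|_2$, whence $b(h)=O(h^{-\delta})$. Under either condition the trace norms are summable and $b(h)\to0$.

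Besides $L$, the procedure uses a lag order $h$, a ridge parameter $\lambda$ and a penalty factor $\kappa$. All may depend on $N$.

**Assumption 2.4 (Tuning).** The integers $h,L$ tend to infinity and are $O(\log N)$. The factor $\kappa$ is bounded away from $0$ and $\infty$, $0<\lambda\le1$, and
$$
\varepsilon:=\{L^{-1/2}+b(h)\}/\lambda\to0 .
$$

Throughout, $C$ and $c$ are positive constants that may change from line to line, and statements hold for $N\ge N_0$. Unless a class of signals has been specified, $C,c,N_0$ depend only on the law of the noise and the tuning sequences. We often use
$$
1\le\lambda^{-1}\le\varepsilon\sqrt L\le C\varepsilon\sqrt{\log N}. \tag{2.2}
$$

To control leakage between frequencies we use weighted least squares, as do Li and Tang (2016). Our weights are almost flat:
$$
w_t=\min\{1,\ (Lt/N-1)_+,\ (L(N+1-t)/N-1)_+\},\qquad I=\{t:w_t=1\}.
$$
The set $I$ is an interval of $N\{1-O(1/L)\}$ integers. Put
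$$
\langle y,z\rangle_w=\sum_tw_t\langle y_t,z_t\rangle,\qquad d_y(\theta)=\sqrt{2/N}\sum_tw_ty_te^{-\mathrm it\theta},\qquad W_\theta=(F_\theta+\lambda)^{-1/2}.
$$
The strength of the $k$th component is its regularized signal-to-noise ratio in units of $\log N$:
$$
\rho_k=\frac{N}{2\log N}\,\|W_{\theta_k}(\alpha_k-\mathrm i\beta_k)\|^2. \tag{2.3}
$$

**Lemma 2.5.** Under Assumptions 2.2 and 2.4, there are events $\Omega_N$, not depending on the signal, which almost surely occur for all large $N$ and have the following properties.

(i) On $\Omega_N$,
$$
\sup_{\theta\in\mathbb R}\|d_X(\theta)\|\le C\sqrt{\log N},\qquad \sup_{\theta\in\Theta}\|W_\theta d_X(\theta)\|\le(\sqrt2+C\varepsilon)\sqrt{\log N}.
$$

(ii) For all $\theta\in\Theta$ and $y\ge0$,
$$
\mathbb P\bigl(\Omega_N\cap\{\|W_\theta d_X(\theta)\|>(y+C\varepsilon)\sqrt{\log N}\}\bigr)\le(\log N)^CN^{-y^2/2}.
$$

(iii) Let $\tilde\Gamma_j=|I|^{-1}\sum_{t,t+j\in I}X_{t+j}\otimes X_t$. On $\Omega_N$, we have $\sum_{t=1}^N\|X_t\|^2\le CN$ and $\max_{|j|<h}\|\tilde\Gamma_j-\Gamma_j\|\le(\log N)^{-2}$.

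## 3 Sample-based selection of the number of periodicities

A *fit* $f$ is a constant in $\mathcal H$ plus $r(f)\ge0$ sinusoids with coefficients in $\mathcal H$, whose frequencies lie in $\Theta$ and are at least $\Delta$ apart. For a series $Z$, the criterion is
$$
\varphi_Z(f)=\frac1N\|Z-f\|_w^2+\kappa\,r(f)\frac{\log N}{N}. \tag{3.1}
$$

Global minimization is not required. In the spirit of the cyclic refitting of Li and Stoica (1996), we allow three moves:

- **(M1)** Change the constant.
- **(M2)** Delete one sinusoid.
- **(M3)** Insert a sinusoid with a frequency $\theta\in\Theta$, and delete the old ones whose frequencies are at distance less than $\Delta$ from $\theta$. There are at most two of these.

A fit is *stable* if no move lowers $\varphi_Z$ by more than $1/N$. A global minimizer is stable. Starting from $f=0$ and making moves that gain more than $1/N$, one reaches a stable fit after at most $\|Z\|_w^2$ moves. Each move needs only linear least squares and a search over one frequency.

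A fitted frequency and a true one are *paired* if their distance is less than $\Delta/3$. Under Assumption 2.1, each frequency has at most one partner. An unpaired fitted frequency is *spurious*, and an unpaired true frequency is *missed*. The next lemma is deterministic.

**Lemma 3.1.** Let $Z=m+\xi$, where $m$ satisfies Assumption 2.1 and $\xi$ is any sequence. Put
$$
\Pi=\kappa\log N,\qquad D=\sup_{\theta\in\mathbb R}\|d_\xi(\theta)\|,\qquad \varrho=1+C_0(\sqrt\Pi+D)/L,
$$
where $C_0$ is a sufficiently large absolute constant. Under Assumption 2.4, every stable fit $f$ has the following properties.

(i) If $\sup_{\theta\in\Theta}\|d_\xi(\theta)\|+\varrho<\sqrt\Pi$, then no frequency is spurious.

(ii) If no frequency is spurious, then $\|f-m\|_w^2\le C(r_0+1)(\Pi+D^2)$, and every missed $\theta_k$ satisfies
$$
\|s_k\|_w\le\sqrt\Pi+\|d_\xi(\theta_k)\|+\varrho .
$$

The algorithm uses the criterion twice. A conservative first pass removes enough of the signal for $F_\theta$ to be estimated. The second pass counts the components of the whitened series.

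> **Algorithm 1.** Selection of the number of periodicities.
>
> **Step 1.** Find a stable fit $f$ for $Y/\sqrt{\log N}$, and put $\hat X=Y-\sqrt{\log N}\,f$.
>
> **Step 2.** Compute $\hat\Gamma_j=|I|^{-1}\sum_{t,t+j\in I}\hat X_{t+j}\otimes\hat X_t$ and $\hat F_\theta=\sum_{|j|<h}(1-|j|/h)\hat\Gamma_je^{-\mathrm ij\theta}$.
>
> **Step 3.** With $H=\lceil N^{1/8}\rceil$, compute $Z_t=\sum_{|j|<H}g_jY_{t-j}$ wherever $w_t>0$. Here
> $$g_j=\Bigl(1-\frac{|j|}H\Bigr)\frac1{2\pi}\int_{-\pi}^{\pi}(\hat F_\theta+\lambda)^{-1/2}e^{\mathrm ij\theta}\,\mathrm d\theta .$$
>
> **Step 4.** Find a stable fit $\hat f$ for $Z$.
>
> **Output.** $\hat r=r(\hat f)$.

The operator $\hat F_\theta$ is nonnegative, being a Fejér mean of a periodogram. The $g_j$ are real because $\hat F_{-\theta}$ is the conjugate of $\hat F_\theta$. Step 3 uses only observed curves, since $H\le N/L$. Any measurable choice of stable fits is allowed.

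**Lemma 3.2.** Put $G_\theta=\sum_jg_je^{-\mathrm ij\theta}$ and $\xi_t=\sum_jg_jX_{t-j}$. Under Assumptions 2.1, 2.2 and 2.4, on $\Omega_N$, for all $\theta$ and $x$,
$$
\bigl|\,\|G_\theta x\|-\|W_\theta x\|\,\bigr|\le C\varepsilon\|W_\theta x\|,\qquad \|d_\xi(\theta)-G_\theta d_X(\theta)\|\le1 .
$$

We can now state the main result.

**Theorem 3.3.** Suppose that Assumptions 2.2 and 2.4 hold, with $\kappa>2$ and $\varepsilon=o(\kappa-2)$. For $N\ge N_0$ and every signal satisfying Assumption 2.1, the following hold.

(i) On $\Omega_N$, no frequency of $\hat f$ is spurious, and
$$
\#\{k:\sqrt{\rho_k}>\sqrt\kappa+\sqrt2+C\varepsilon\}\le\hat r\le r_0 .
$$

(ii) We have
$$
\mathbb E\bigl[(r_0-\hat r)\mathbf 1_{\Omega_N}\bigr]\le(\log N)^C\sum_{k=1}^{r_0}N^{-(\sqrt{\rho_k}-\sqrt\kappa-C\varepsilon)_+^2/2}.
$$

In particular, for any fixed signal (2.1) with distinct frequencies in $(0,\pi)$, almost surely $\hat r=r_0$ for all large $N$.

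**Remark 3.4.** Any constants $\kappa>2$ and $\lambda\in(0,1]$ satisfy the tuning conditions. This includes the value $\kappa=5$ used by SLP. Taking $\mathcal H$ to be their score space gives strong consistency under the hypotheses of their Theorem 3.4, even when the shape is orthogonal to the first eigenfunction.

Under (B), the tuning conditions are also met by
$$
h=\lceil\log N\rceil,\qquad L\to\infty,\quad L=O(\log\log N),\qquad \lambda=L^{-1/4},\qquad \kappa=2+L^{-1/8}. \tag{3.2}
$$
This choice requires no knowledge of $q$ or $\delta$.

## 4 Optimality of the criterion

We return to the model of SLP, in which all components have a common shape $\omega\ne0$. Define
$$
J(\theta)=\lim_{\lambda\downarrow0}\langle(F_\theta+\lambda)^{-1}\omega,\omega\rangle .
$$
This function is even and bounded away from zero. We assume that it is finite and continuous. This holds, for example, in finite dimension when $F_\theta$ is nonsingular for all $\theta$. It also holds for independent curves when $\omega$ is in the range of $\Gamma_0^{1/2}$.

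For $0\le\gamma<1$ and $\rho>0$, let $\mathcal M_N(\gamma,\rho)$ consist of the signals satisfying Assumption 2.1 with
$$
r_0\le N^\gamma,\qquad s_k(t)=A_k\cos(t\theta_k+\psi_k)\,\omega,\qquad \tfrac N2A_k^2J(\theta_k)\ge\rho\log N\quad\text{for all }k.
$$

**Theorem 4.1.** Suppose that Assumptions 2.2 and 2.4 hold with $\lambda\to0$, and that $J$ is finite and continuous.

(i) Let $\kappa>2$, $\kappa\to2$ and $\varepsilon=o(\kappa-2)$, as for (3.2) under (B). If $\rho>2(1+\sqrt\gamma)^2$, then
$$
\sup_{m\in\mathcal M_N(\gamma,\rho)}\mathbb P_m(\hat r\ne r_0)\to0 .
$$

(ii) If the noise is Gaussian and $\rho<2(1+\sqrt\gamma)^2$, then
$$
\liminf_{N\to\infty}\ \inf_{\tilde r}\ \sup_{m\in\mathcal M_N(\gamma,\rho)}\mathbb P_m(\tilde r\ne r_0)\ge\tfrac12 .
$$
The infimum is over all estimators, including those that use $\omega$, $\gamma$, $\rho$ and the law of the noise.

(iii) If the noise is Gaussian, $\kappa\in(0,2)$ is constant and $m=0$, then $\mathbb P(\hat r\ge1)\to1$.

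**Remark 4.2.** The theorem measures the cost of dimension reduction. For independent Gaussian curves whose covariance operator has eigenpairs $(\sigma_\ell^2,\nu_\ell)$, we have $J=\sum_\ell\langle\omega,\nu_\ell\rangle^2/\sigma_\ell^2$. A rule based on the first $p$ scores is subject to (ii) with this sum cut at $p$.

For Brownian noise, $\sigma_\ell^2=\sigma_1^2/(2\ell-1)^2$. Take $\omega=(\nu_1+\nu_{p+1})/\sqrt2$. The critical squared amplitude for rules based on $p$ scores is then $1+(2p+1)^2$ times that for Algorithm 1. The factor is already $10$ for $p=1$.

## 5 Conclusion

After regularized whitening, a BIC-type criterion is strongly consistent for the number of periodicities, and this holds for every stable fit. With the tuning (3.2) it attains the exact Gaussian threshold $2(1+\sqrt\gamma)^2\log N$. The upper bounds also cover non-Gaussian noise, for which we do not claim optimality. The results are asymptotic, the sequences in (3.2) converge slowly, and we have not studied finite-sample performance.

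## Appendix A. Proofs of the lemmas

We repeatedly use Bernstein's inequality: a trigonometric polynomial $T$ of degree at most $n$ satisfies $\sup\|T'\|\le n\sup\|T\|$. The vector-valued form follows by applying linear functionals.

### A.1 Proof of Lemma 2.5

Replacing $\lambda$ by $1/\lceil1/\lambda\rceil$ does not decrease $\|W_\theta x\|$ and at most doubles $\varepsilon$. We may therefore assume that $1/\lambda$ is an integer.

Let $\bar N$ be the least power of two with $\bar N\ge N$. Let $\mathcal T$ be a grid of $\bar N\lceil\log\bar N\rceil$ equally spaced frequencies modulo $2\pi$. For a polynomial of degree at most $\bar N$, the supremum of the norm is at most twice its maximum on $\mathcal T$.

*Step 1: decomposition.* Under (A), put $X'=X$ and $X''=0$. Under (B), we approximate by a finitely dependent process, a device also used by Lin and Liu (2009). Put $n=\lceil\bar N^{1/20}\rceil$ and
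$$
\tilde X_t=\mathbb E(X_t\mathbf 1\{\|X_t\|\le n\}\mid\zeta_t,\dots,\zeta_{t-n}).
$$
Then $\|X_t-\tilde X_t\|_2\le Cn^{-2a}$, where $2a=\min(\delta,q/2-1)$. With $l=\lceil n^a\rceil$, define
$$
X'_t=\tilde X_t-\mathbb E(\tilde X_t|\mathcal G_{t-l}),\qquad X''=X-X'.
$$
The variable $X'_t$ is centred, is bounded by $2n$, and is a function of $\zeta_{t-n},\dots,\zeta_t$. The projection $\mathcal P_0X''_j$ equals $\mathcal P_0(X_j-\tilde X_j)$ for $j<l$ and $\mathcal P_0X_j$ for $j\ge l$. Hence
$$
\|X''_0\|_2\le\sum_{j\ge0}\|\mathcal P_0X_j''\|_2\le\tau:=C\bar N^{-c}.
$$

For $V=X'$ or $X''$ we have $V_t=\sum_{j\ge0}\mathcal P_{t-j}V_t$. For fixed $j$, the summands are martingale differences in $t$. Therefore, for any scalars $z_t$,
$$
\Bigl\|\sum_tz_tV_t\Bigr\|_2\le\Bigl(\sum_t|z_t|^2\Bigr)^{1/2}\sum_{j\ge0}\|\mathcal P_0V_j\|_2. \tag{A.1}
$$

A martingale $M_k$ with $M_0=0$ and values in an $L^s$ space, $s\ge2$, satisfies
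$$
\mathbb E\max_k\|M_k\|^2\le Cs\sum_k\mathbb E\|M_k-M_{k-1}\|^2
$$
by Pinelis (1994, Section 2) and Doob's inequality. This also covers Hilbert-valued $\ell^s$ spaces, because a Hilbert space embeds isometrically in $L^s$.

Take $s=\log|\mathcal T|$. For each $j$, apply the inequality to the differences $(\mathcal P_{t-j}X''_te^{-\mathrm it\theta})_{\theta\in\mathcal T}$, whose $\ell^s$ norms are $e\|\mathcal P_{t-j}X''_t\|$. Summing over $j$ gives
$$
\Bigl\|\max_{k\le\bar N}\sup_\theta\Bigl\|\sum_{t=1}^kX''_te^{-\mathrm it\theta}\Bigr\|\,\Bigr\|_2\le C\tau\sqrt{\bar N\log\bar N}. \tag{A.2}
$$

*Step 2: a tail bound.* Let $\chi_t\in[-1,1]$ be nonrandom weights, and let $B$ be a nonrandom operator with $\|B\|\le\log N$. Put
$$
U=B\sqrt{2/N}\sum_{t=1}^N\chi_tX_te^{-\mathrm it\theta},\qquad \sigma^2=\sup_{\|v\|=1}\mathbb E(\operatorname{Re}\langle U,v\rangle)^2,
$$
and define $U'$ in the same way from $X'$. Summability of the trace norms gives $\sigma^2\le\|U\|_2^2\le C\|B\|^2N^{-1}\sum\chi_t^2$. We claim that
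$$
\mathbb P(\|U'\|>\|U\|_2+\sigma x+1)\le(\log N)^Ce^{-x^2/2},\qquad 0\le x\le3\sqrt{\log N}. \tag{A.3}
$$

Under (A), fix a unit vector $v$ and let $V=\operatorname{Re}\langle U,v\rangle$. Since $\mathcal C_k\le k!\,C^k$, the $k$th cumulant of $V$ has modulus at most $k!\,N(C\log N/\sqrt N)^k$. Summing the cumulant series gives
$$
\log\mathbb Ee^{yV}\le\sigma^2y^2/2+1,\qquad 0\le y\le(\log N)^2.
$$
With $\sigma_+=\sigma+1/\log N$ and $y=x/\sigma_+$, we obtain $\mathbb P(V>\sigma_+x)\le e^{1-x^2/2}$.

Take a $(\log N)^{-2}$-net of the unit sphere of $\mathbb C^p$, with at most $(\log N)^C$ points. Outside the union of the exceptional events, $\|U\|\le\sigma_+x/\{1-(\log N)^{-2}\}\le\sigma x+1$, because $\sigma\le C\log N$. This proves (A.3) under (A).

Under (B), we use the following consequence of Theorem 1.1 of Klein and Rio (2005). Let $S$ be a sum of independent centred elements of a separable Hilbert space, each bounded by $K$. Let $\sigma_S^2=\sup_{\|v\|=1}\mathbb E(\operatorname{Re}\langle S,v\rangle)^2$. With probability at least $1-e^{-x^2/2}$,
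$$
\|S\|\le\mathbb E\|S\|+x(\sigma_S^2+2K\,\mathbb E\|S\|)^{1/2}+\tfrac32Kx^2 .
$$

Cut $\{1,\dots,N\}$ into alternating intervals of lengths $\lceil N^{1/4}\rceil$ and $n$. Write $U'=S_1+S_2$ for the sums over the long and the short intervals. Each $S_i$ is a sum of independent terms bounded by $K=N^{-1/6}$. By (A.1), $\|S_1-U\|_2+\|S_2\|_2\le CN^{-c}$. Hence, with probability at least $1-2e^{-x^2/2}$, we have $\|S_1\|\le\|U\|_2+\sigma x+o(1)$ and $\|S_2\|=o(1)$. This proves (A.3).

*Step 3: the variance after whitening.* Let $N'$ be the largest multiple of $\lfloor\bar N/L\rfloor$ not exceeding $N$, so that $N-N'\le2N/L$. Put
$$
d'(\theta)=\sqrt{2/N}\sum_{t=1}^{N'}X'_te^{-\mathrm it\theta}.
$$
Let $\theta\in[\Delta/4,\pi-\Delta/4]$, $\|v\|=1$, $u=W_\theta v$ and $S=\sum_{t=1}^{N'}\langle X_t,u\rangle e^{-\mathrm it\theta}$. Grouping terms by lag, and summing a geometric series for the second bound, gives
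$$
\mathbb E|S|^2\le N\{\langle F_\theta u,u\rangle+b(h)\|u\|^2\},\qquad |\mathbb ES^2|\le\frac{\|u\|^2\sum_j\|\Gamma_j\|}{\sin\theta}\le\frac{CN}{L\lambda}.
$$
We have $\langle F_\theta u,u\rangle\le1$ and $2(\operatorname{Re}S)^2=|S|^2+\operatorname{Re}S^2$. Thus, for $B=W_\theta$ and $\chi_t=\mathbf 1\{t\le N'\}$, we get $\sigma^2\le1+C\varepsilon$ and $\|U\|_2\le C\lambda^{-1/2}$. By (A.3) and (2.2),
$$
\mathbb P\bigl(\|W_\theta d'(\theta)\|>x+C\varepsilon\sqrt{\log N}\bigr)\le(\log N)^Ce^{-x^2/2},\qquad 0\le x\le3\sqrt{\log N}. \tag{A.4}
$$

*Step 4: almost sure bounds.* Consider the event
$$
\Bigl\|W_\theta\sum_{t=1}^{N'}X_t'e^{-\mathrm it\theta}\Bigr\|\le(1+C\varepsilon)\sqrt{N'\log\bar N}\quad\text{for all }\theta\in\mathcal T\cap\Bigl[\frac L{2\bar N},\pi-\frac L{2\bar N}\Bigr]. \tag{A.5}
$$
By (A.4) with $x=\sqrt{2\log N}+1$, it fails with probability at most $(\log\bar N)^Ce^{-\sqrt{\log\bar N}}$.

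For given $\bar N$, this event depends on $N$ only through $(N',L,h,\lambda)$, which takes $O((\log\bar N)^4)$ values. The resulting bounds are summable over $\bar N=2^i$. By the Borel–Cantelli lemma, (A.5) almost surely holds for all large $N$.

Next apply (A.3) on $\mathcal T$, with $B$ the identity and $x=3\sqrt{\log N}$. Do so once for $\chi_t=w_t$, and once for $\chi_t=w_t-\mathbf 1\{t\le N'\}$, where $\sum\chi_t^2\le CN/L$. The failure probabilities are summable over $N$.

By (A.2) and the Borel–Cantelli lemma along $\bar N=2^i$, the maximum in (A.2) is eventually at most $\sqrt{\bar N}$. Summation by parts then gives $\sup_\theta\|d_{X''}(\theta)\|\le4$. Altogether, almost surely for all large $N$,
$$
\sup_\theta\|d_X(\theta)\|\le C\sqrt{\log N},\qquad \sup_\theta\|d_X(\theta)-d'(\theta)\|\le C\sqrt{\log N/L}. \tag{A.6}
$$

Let $\Omega_N$ be the event on which (A.5), (A.6) and the inequalities in (iii) hold. For $\theta\in\Theta$, let $\theta'$ be the nearest point of $\mathcal T$. It lies in the range covered by (A.5). On $\Omega_N$, Bernstein's inequality gives $\|d_X(\theta)-d_X(\theta')\|\le C$. Also $\|F_\theta-F_{\theta'}\|\le2b(h)\le2\varepsilon\lambda$, so $\|W_\theta x\|\le(1+C\varepsilon)\|W_{\theta'}x\|$ for all $x$. Now (A.5), (A.6) and (2.2) give (i).

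For $y\le3$, (ii) follows from (A.4) and (A.6). For $y>3$, the event in (ii) is empty by (i).

*Step 5: covariances.* It remains to show that the inequalities in (iii) almost surely hold for all large $N$. The first follows from Birkhoff's theorem. The limit is constant under (B) by ergodicity, and under (A) because the variance of the average tends to zero.

Define $\tilde\Gamma'_j$ from $X'$ in the same way as $\tilde\Gamma_j$. Uniformly in $|j|<h$,
$$
\mathbb E\|\tilde\Gamma'_j-\mathbb E\tilde\Gamma'_j\|^4\le CN^{-3/2}. \tag{A.7}
$$
Under (A), the product formula for cumulants (Brillinger, 2001, Theorem 2.3.2) shows that the second and fourth cumulants of each entry of $|I|\tilde\Gamma'_j$ are $O(N)$, uniformly in $j$. This gives (A.7). Under (B), split the centred sum into $2n+1$ sums of independent terms, with Hilbert–Schmidt norms at most $8n^2$. Each such sum has $L^4$ norm at most $Cn^2\sqrt{N/n}$. The left side of (A.7) is therefore at most $Cn^{10}/N^2$.

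By (A.7) and the Borel–Cantelli lemma, eventually $\max_{|j|<h}\|\tilde\Gamma'_j-\mathbb E\tilde\Gamma'_j\|\le(\log N)^{-3}$. Moreover, $\|\mathbb E\tilde\Gamma_j'-\Gamma_j\|\le C(h/N+\tau)$.

Finally, $\sum_{t=1}^{\bar N}\|X''_t\|^2\le\tau\bar N$ except with probability at most $\tau$, which is summable over $\bar N=2^i$. The Cauchy–Schwarz inequality then gives $\|\tilde\Gamma_j-\tilde\Gamma'_j\|\le C\sqrt\tau$. These three bounds prove (iii). ∎

### A.2 Proof of Lemma 3.1

*Step 1: near orthogonality.* The absolute first differences of $w$ sum to $2$, and its absolute second differences sum to at most $4L/N$. Let $g$ be a scalar function with $|g|,|g'|,|g''|\le K$ on $[0,1]$. Two summations by parts give
$$
\Bigl|\sum_tw_tg(t/N)e^{\mathrm itx}\Bigr|\le\frac{CKL}{N\operatorname{dist}(x,2\pi\mathbb Z)^2}. \tag{A.8}
$$

Consider sequences of the form
$$
\epsilon_t=2\operatorname{Re}(ae^{\mathrm it\theta}-a'e^{\mathrm it\theta'}),\qquad\theta,\theta'\in\Theta .
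$$
A single sinusoid corresponds to $a'=0$ and $\theta'=\theta$. We also admit constants, with frequency $0$, $a$ real and $a'=0$. Put
$$
y=N(\theta'-\theta),\qquad K(\epsilon)=\|a-a'\|+\min(1,|y|)\|a'\|,\qquad g(u)=a-a'e^{\mathrm iuy}.
$$
Each such $\epsilon$ is a sum of at most two terms $2\operatorname{Re}\{g_l(t/N)e^{\mathrm it\phi_l}\}$, where $\phi_l\in\{\theta,\theta'\}$ and $g_l,g_l',g_l''$ are bounded by $K(\epsilon)$ on $[0,1]$. For $|y|\le1$, use the single function $g$. For $|y|>1$, use the constants $a$ and $-a'$.

We claim that
$$
\|\epsilon\|_w^2\ge cNK(\epsilon)^2. \tag{A.9}
$$
This is clear for constants. Otherwise, let $z$ be the average of $e^{\mathrm ity/N}$ over $t\in I$. The formula for the Dirichlet kernel gives $1-|z|^2\ge c\min(1,y^2)$, and clearly $|1-z|\le\min(2,|y|)$. Hence
$$
|I|^{-1}\sum_{t\in I}\|g(t/N)\|^2=\|a-za'\|^2+(1-|z|^2)\|a'\|^2\ge cK(\epsilon)^2 .
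$$
The difference between $\|\epsilon\|_w^2$ and $2\sum_tw_t\|g(t/N)\|^2$ involves only frequencies in $[2\Delta,2\pi-2\Delta]$. By (A.8), it is at most $CNK(\epsilon)^2/L$ in modulus. This proves (A.9). For a single sinusoid, the same calculation gives
$$
\|\epsilon\|_w^2=2N\|a\|^2\{1+O(1/L)\}. \tag{A.10}
$$

For $\phi,\phi'\in[0,\pi]$ we have $\operatorname{dist}(\phi+\phi',2\pi\mathbb Z)\ge|\phi-\phi'|$. If the frequency sets of $\epsilon$ and $\epsilon'$ are at distance $x>0$, then (A.8) and (A.9) therefore yield
$$
|\langle\epsilon,\epsilon'\rangle_w|\le CL(Nx)^{-2}\|\epsilon\|_w\|\epsilon'\|_w. \tag{A.11}
$$

Furthermore,
$$
\langle\xi,\epsilon\rangle_w=\sqrt{2N}\operatorname{Re}\{\langle d_\xi(\theta),a-a'\rangle+\langle d_\xi(\theta)-d_\xi(\theta'),a'\rangle\},
$$
and $\|d_\xi(\theta)-d_\xi(\theta')\|\le\min(2,|y|)D$ by Bernstein's inequality. Thus
$$
|\langle\xi,\epsilon\rangle_w|\le CD\|\epsilon\|_w. \tag{A.12}
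$$
For a single sinusoid, (A.10) allows $CD$ to be replaced by $(1+C/L)\|d_\xi(\theta)\|$.

*Step 2: a bound on every local error.* Group the frequencies into blocks. A block is a pair, a spurious frequency, a missed frequency, or the frequency $0$ of the two constants. Let $\epsilon_B$ be the true part minus the fitted part of block $B$. The residual is
$$
R=Z-f=\xi+\sum_B\epsilon_B .
$$
Put $E=\max_B\|\epsilon_B\|_w$.

Blocks have diameter less than $\Delta/3$, and distinct blocks are at least $\Delta/3$ apart. For each $i\ge1$, at most two blocks therefore have distance in $[i\Delta/3,(i+1)\Delta/3)$ from a given one. By (A.11),
$$
\sum_{B'\ne B}|\langle\epsilon_B,\epsilon_{B'}\rangle_w|\le\eta E\|\epsilon_B\|_w,\qquad\eta=C/L. \tag{A.13}
$$

Choose a block attaining $E$, and make the following move.

- If it is the constant block, set the constant to $\mu$ by (M1).
- If it is spurious, delete it by (M2).
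- If it contains $\theta_k$, insert $s_k$ by (M3). Since the true frequencies are $2\Delta$ apart, this deletes only the partner of $\theta_k$, if any, and spurious sinusoids.

In each case the new residual is $R-v$, where $v=\sum_{B\in\mathcal B}\epsilon_B$ for a set $\mathcal B$ of at most three blocks that includes the chosen one. The number of sinusoids rises by at most one. Stability, (A.12) and (A.13) give
$$
\Pi+1\ge2\langle R,v\rangle_w-\|v\|_w^2\ge\sum_{B\in\mathcal B}\|\epsilon_B\|_w^2-CDE-9\eta E^2\ge(1-9\eta)E^2-CDE .
$$
Hence $E\le C(\sqrt\Pi+D)$, whatever the sizes of the amplitudes.

Now let $\epsilon_B$ be a single sinusoid with frequency $\theta$. For $C_0$ large enough, this bound on $E$, (A.13) and the sharper form of (A.12) give
$$
|\langle R-\epsilon_B,\epsilon_B\rangle_w|\le(\|d_\xi(\theta)\|+\varrho-1)\|\epsilon_B\|_w. \tag{A.14}
$$

*Step 3: conclusion.* Suppose that $B$ consists of a spurious frequency $\theta$. Stability under its deletion and (A.14) imply
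$$
\Pi-1\le\|R-\epsilon_B\|_w^2-\|R\|_w^2=-\|\epsilon_B\|_w^2-2\langle R-\epsilon_B,\epsilon_B\rangle_w\le(\|d_\xi(\theta)\|+\varrho-1)^2 .
$$
Thus $\sqrt\Pi\le\|d_\xi(\theta)\|+\varrho$, which proves (i).

If no frequency is spurious, there are $r_0+1$ blocks. Then (A.13) gives $\|f-m\|_w^2\le(r_0+1)(1+\eta)E^2$.

If in addition $\theta_k$ is missed, no fitted frequency is within $\Delta$ of it. Any multiple of $s_k$ can then be inserted without a deletion. Stability gives $\langle R,s_k\rangle_w^2\le(\Pi+1)\|s_k\|_w^2$. Combining this with (A.14) for $\epsilon_B=s_k$ proves (ii). ∎

### A.3 Proof of Lemma 3.2

Work on $\Omega_N$. In Step 1 of the algorithm, the noise is $X/\sqrt{\log N}$, so $D\le C$ by Lemma 2.5(i). Both parts of Lemma 3.1 apply and give
$$
\sum_{t\in I}\|\hat X_t-X_t\|^2\le C(r_0+1)(\log N)^2\le CN(\log N)^{-3}.
$$
By Lemma 2.5(iii) and the Cauchy–Schwarz inequality, $\max_{|j|<h}\|\hat\Gamma_j-\Gamma_j\|\le C(\log N)^{-3/2}$. Hence
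$$
\sup_\theta\|\hat F_\theta-F_\theta\|\le b(h)+C(\log N)^{-1/2}\le C\varepsilon\lambda .
$$
It follows that
$$
(1-C\varepsilon)(F_\theta+\lambda)\le\hat F_\theta+\lambda\le(1+C\varepsilon)(F_\theta+\lambda).
$$
Inversion reverses the operator order. Thus $\hat W_\theta=(\hat F_\theta+\lambda)^{-1/2}$ satisfies $\|\hat W_\theta x\|=\{1+O(\varepsilon)\}\|W_\theta x\|$.

The map $\theta\mapsto\hat F_\theta$ has Lipschitz constant at most $Ch$. By the formula $T^{-1/2}=\pi^{-1}\int_0^\infty(T+s)^{-1}s^{-1/2}\,\mathrm ds$ and the resolvent identity, $\hat W$ has Lipschitz constant at most $Ch\lambda^{-3/2}$. Since $G$ is the Fejér mean of $\hat W$ of order $H$,
$$
\sup_\theta\|G_\theta-\hat W_\theta\|\le Ch\lambda^{-3/2}H^{-1}\log H\le\varepsilon .
$$
As $\|x\|\le C\|W_\theta x\|$, the first assertion follows.

For the second, note that
$$
d_\xi(\theta)-G_\theta d_X(\theta)=\sqrt{2/N}\sum_{|j|<H}g_je^{-\mathrm ij\theta}\sum_{t=1}^N(w_{t+j}-w_t)X_te^{-\mathrm it\theta}.
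$$
Here $\|g_j\|\le\lambda^{-1/2}$, $|w_{t+j}-w_t|\le HL/N$ and $\sum_t\|X_t\|\le CN$. The norm is therefore at most $C\lambda^{-1/2}H^2L/\sqrt N\le1$. ∎

## Appendix B. Proof of Theorem 3.3

Write $s_k(t)=2\operatorname{Re}(a_ke^{\mathrm it\theta_k})$ with $a_k=(\alpha_k-\mathrm i\beta_k)/2$. The filtered series $Z$ is the sum of a constant, the noise $\xi$, and the sinusoids
$$
\tilde s_k(t)=2\operatorname{Re}(G_{\theta_k}a_ke^{\mathrm it\theta_k}),\qquad k=1,\dots,r_0 .
$$
Lemma 3.1 is deterministic, so it applies although the filter depends on the data.

Work on $\Omega_N$. Lemmas 2.5 and 3.2 give $D\le C\sqrt{\log N/\lambda}$. Together with (2.2) and (A.10), they yield
$$
\varrho\le C\varepsilon\sqrt{\log N},\qquad \|\tilde s_k\|_w\ge(1-C\varepsilon)\sqrt{\rho_k\log N},
$$
and, for $\theta\in\Theta$,
$$
\|d_\xi(\theta)\|\le\|W_\theta d_X(\theta)\|+C\varepsilon\sqrt{\log N}\le(\sqrt2+C\varepsilon)\sqrt{\log N}. \tag{B.1}
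$$

Suppose that no frequency is spurious and that $\theta_k$ is missed. By Lemma 3.1(ii),
$$
(1-C\varepsilon)\sqrt{\rho_k\log N}\le(\sqrt\kappa+C\varepsilon)\sqrt{\log N}+\|W_{\theta_k}d_X(\theta_k)\| .
$$
The right side is at most $C\sqrt{\log N}$, so $\rho_k\le C$. Consequently,
$$
\|W_{\theta_k}d_X(\theta_k)\|\ge(\sqrt{\rho_k}-\sqrt\kappa-C\varepsilon)\sqrt{\log N}. \tag{B.2}
$$

So far we have used only Assumption 2.4 on $\kappa$. Since $\kappa>2$ is bounded and $\varepsilon=o(\kappa-2)$, we have $\sqrt2+C\varepsilon<\sqrt\kappa$ for large $N$. By (B.1) and Lemma 3.1(i), no frequency is spurious. Therefore $r_0-\hat r$ is the number of missed frequencies, and each of these satisfies (B.2).

Comparing (B.2) with Lemma 2.5(i) proves (i). For (ii), apply Lemma 2.5(ii) to (B.2), enlarge $C$, and sum over $k$. When the positive part in the exponent vanishes, the bound for that $k$ is trivial.

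A fixed signal satisfies Assumption 2.1 for large $N$ and has $\rho_k\ge cN/\log N$, with $c$ depending on the signal. The last assertion thus follows from (i), because $\Omega_N$ almost surely occurs for all large $N$. ∎

## Appendix C. Proof of Theorem 4.1

**Proof of (i).** By Dini's theorem, $\langle(F_\theta+\lambda)^{-1}\omega,\omega\rangle/J(\theta)\to1$ uniformly in $\theta$. Hence $\rho_k\ge\rho-o(1)$, uniformly over $k$ and $\mathcal M_N(\gamma,\rho)$. Theorem 3.3 gives
$$
\mathbb P_m(\hat r\ne r_0)\le\mathbb P(\Omega_N^c)+N^{\gamma-(\sqrt\rho-\sqrt2)^2/2+o(1)}.
$$
This tends to zero, because $\sqrt\rho-\sqrt2>\sqrt{2\gamma}$.

**Proof of (ii).** *Step 1: reduction to independent coordinates.* Fix $\rho'$ with $\rho<\rho'<2(1+\sqrt\gamma)^2$, and put $a=\sqrt{\rho'\log N}$. Let $M=\lfloor\pi/(4\Delta)\rfloor=N^{1-o(1)}$. For $j=1,\dots,M$, define
$$
\phi_j=\frac\pi4+2j\Delta,\qquad v_j(t)=A_j\cos(t\phi_j)\,\omega,\qquad A_j^2=\frac{2\rho\log N}{NJ(\phi_j)}.
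$$
If $\eta\in\{0,1\}^M$ has at most $N^\gamma$ ones, then $\sum_j\eta_jv_j\in\mathcal M_N(\gamma,\rho)$. We claim that the covariance operator $\Sigma$ of $(X_1,\dots,X_N)$ on $\mathcal H^N$ satisfies
$$
\Sigma\ge a^{-2}\sum_{j=1}^Mv_j\otimes v_j. \tag{C.1}
$$

For $u\in\mathcal H^N$, put $\hat u(\theta)=\sum_tu_te^{-\mathrm it\theta}$ and $T(\theta)=\langle\hat u(\theta),\omega\rangle$. The Cauchy–Schwarz inequality gives $|T(\theta)|^2\le J(\theta)\langle F_\theta\hat u(\theta),\hat u(\theta)\rangle$. Hence
$$
\langle\Sigma u,u\rangle=\frac1{2\pi}\int_{-\pi}^\pi\langle F_\theta\hat u,\hat u\rangle\,\mathrm d\theta\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{|T|^2}{J}\,\mathrm d\theta .
$$
On the other hand, $\langle u,v_j\rangle=A_j\operatorname{Re}T(\phi_j)$, and $|T|^2/J$ is even. Therefore
$$
\sum_j\langle u,v_j\rangle^2\le\frac{\rho\log N}{N}\sum_{\phi\in\{\pm\phi_j\}}\frac{|T(\phi)|^2}{J(\phi)} .
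$$

The large sieve inequality (Montgomery and Vaughan, 1973) states the following. If a trigonometric polynomial $S$ has its coefficients on $n$ consecutive integers, and the points $\phi$ are at least $x$ apart modulo $2\pi$, then
$$
\sum_\phi|S(\phi)|^2\le\Bigl(n+\frac{2\pi}x\Bigr)\frac1{2\pi}\int_{-\pi}^\pi|S|^2\,\mathrm d\theta .
$$
Choose a fixed trigonometric polynomial $Q$ such that $|Q|^2J$ lies between $(\rho'/\rho)^{-1/3}$ and $(\rho'/\rho)^{1/3}$. Apply the inequality to $S=TQ$ with $x=2\Delta$. Since $n+2\pi/x=N\{1+o(1)\}$, we obtain (C.1) for large $N$.

Let $X^\circ$ be centred Gaussian, with covariance equal to the difference of the two sides of (C.1). Let $z_j\sim N(a\eta_j,1)$ be independent of each other and of $X^\circ$. Then $a^{-1}\sum_jz_jv_j+X^\circ$ has the law of the data under the signal $\sum_j\eta_jv_j$.

Let $\mathbb Q_r$ be the law of $z$ when $\eta$ is uniform among the vectors with exactly $r$ ones. Any estimator of $r_0$ yields a randomized test between $\mathbb Q_r$ and $\mathbb Q_{r-1}$. It therefore suffices to show that
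$$
\|\mathbb Q_r-\mathbb Q_{r-1}\|_{\mathrm{TV}}\to0,\qquad r=\lfloor N^\gamma\rfloor. \tag{C.2}
$$

*Step 2: the case $\gamma=0$.* The density of $\mathbb Q_1$ with respect to $\mathbb Q_0$ is $M^{-1}\sum_je^{az_j-a^2/2}$. Keep only the terms with $z_j\le a+\sqrt a$. Under $\mathbb Q_0$, the truncated average has mean tending to $1$. Its variance is at most $M^{-1}e^{a^2/2+a^{3/2}}$, which tends to zero because $\rho'<2$. The density thus tends to $1$ in $L^1(\mathbb Q_0)$, which proves (C.2).

*Step 3: the case $0<\gamma<1$.* Write $\rho'=2c_0^2(1+\sqrt\gamma)^2$ with $0<c_0<1$. Put $x=c_0\sqrt{2\log N}$, so that $a-x=c_0\sqrt{2\gamma\log N}$. For $i=0,1$, let $p_i$ be the minimum of the $N(ai,1)$ density on $[x,x+1]$. Then
$$
p_0=N^{-c_0^2+o(1)},\qquad p_1=N^{-\gamma c_0^2+o(1)},\qquad (M-r)p_0\to\infty,\qquad rp_1\to\infty .
$$

The law $N(ai,1)$ is a mixture of the uniform law on $[x,x+1]$, with weight $p_i$, and a remainder. Independently for each $j$, give the coordinate the label $*$ with probability $p_{\eta_j}$, and the label $\eta_j$ otherwise. Then $z$ can be generated from the labels without knowledge of $\eta$.

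The labels are exchangeable, so given their counts all arrangements are equally likely. The distance in (C.2) is therefore at most the distance between the laws of the counts. When $\eta$ has $r$ ones, the numbers of labels $0$ and $1$ are independent, with laws
$$
\operatorname{Bin}(M-r,1-p_0)\qquad\text{and}\qquad\operatorname{Bin}(r,1-p_1).
$$

Passing from $r$ to $r-1$ changes each number of trials by one. By unimodality, adding a trial changes a binomial law in total variation by at most its largest atom. These atoms tend to zero, because both variances tend to infinity. This proves (C.2), and hence (ii).

**Proof of (iii).** Take $\gamma=0$ and $\kappa<\rho<2$, and consider the signal $v_j$. Its strength (2.3) tends to $\rho$, uniformly in $j$. If $\hat r=0$, then no frequency is spurious and $\phi_j$ is missed, so (B.2) holds on $\Omega_N$. Lemma 2.5(ii) gives $\max_j\mathbb P_{v_j}(\hat r=0)\to0$.

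By Steps 1 and 2, the total variation distance between $M^{-1}\sum_j\mathbb P_{v_j}$ and $\mathbb P_0$ tends to zero. Hence $\mathbb P_0(\hat r=0)\to0$. ∎
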